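# The Approximation Threshold of Data-Driven Cache Association in Coded Caching with Many Cache States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a coded caching network in which $K$ users share $\Lambda$ cache states and the coding gain is $t+1$. Given which users were active in each of $S$ time slots, the task is to associate users to states so as to minimize the average delay. Malik, Serbetci and Elia gave an $O(\log S/\log\log S)$-approximation when every slot has at least $\Lambda$ requests.

Let $\rho_t$ be the expected maximum of $t+1$ independent Poisson variables of mean one. We give a deterministic polynomial-time algorithm with ratio $(1+\Lambda^{-1/2})\rho_t$ on every history, independently of $S$ and $K$. This is asymptotically optimal: for every $\varepsilon>0$, every sufficiently large $\Lambda$ and every $1\le t<\Lambda$, achieving ratio $(1-\varepsilon)\rho_t$ is NP-hard. A second algorithm has ratio $(1+o(1))\ln S/\ln\ln S$ on every history. When the normalized cache size is fixed and $\Lambda$ is part of the input, its leading constant is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

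## I. Introduction

Coded caching [1] lets one transmission serve several users who want different files. The original scheme gives every user a different cache content, which requires splitting each file into exponentially many subpackets [2]. With files of bounded size, only a limited number $\Lambda$ of cache states is available. Users with the same state are served in different rounds, so the delay depends on how evenly the active users are spread over the states [3], [4].

Malik, Serbetci and Elia [5] proposed to choose the states from a history of $S$ time slots. Their guarantee for this problem [5, Theorem 5] is a delay within a factor $O(\log S/\log\log S)$ of the optimum, provided that each slot contains at least $\Lambda$ requests. We know of no later improvement. Here we remove that assumption, give a ratio that does not grow with $S$, and determine the best polynomial-time ratio asymptotically as $\Lambda$ grows, assuming $\mathrm P\ne\mathrm{NP}$.

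### A. The connection between cache association, scheduling and two-prover games

The algorithm of [5] comes from vector scheduling, where one minimizes the largest load in the *worst* slot. That problem has $O(\log S/\log\log S)$-approximations [6], [7]. It has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$ [8], and no $(\log S)^{1-\varepsilon}$-approximation unless NP has randomized quasi-polynomial algorithms [9]. These lower bounds do not carry over to the delay, which is an *average* over the slots.

Closer to our objective, Feuerstein et al. [10] minimize the sum of makespans over scenarios on two machines. With unit jobs this is our case $\Lambda=2$, $t=1$. They show that random assignment has ratio $3/2$ and that ratio $1.0196$ is NP-hard. The scaling of the delay under random association is studied in [11].

Our lower bounds use a form of Feige's partition systems [12], which also give Poisson-type thresholds for congestion games [13]. Two further difficulties arise here.

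First, any user may receive any state, so every state must be built from a solution of the underlying two-prover game. Feige and Kilian [14] met the same need for graph coloring through zero knowledge. Feige, Halldórsson, Kortsarz and Srinivasan [15] met it for the domatic number by repeating a 3-coloring game, which takes superpolynomial size once the error is subconstant. We construct suitable games of polynomial size.

Second, the delay is not a sum of costs of single states, so we must control the whole load profile of a slot.

### B. Network setting

We use the model of [5]. A base station serves $K$ users over a unit-capacity broadcast link. Each user stores a fraction $\gamma$ of the library. There are $\Lambda\le K$ cache states, and $t=\Lambda\gamma\in[\Lambda-1]$.

***Placement phase:*** Each file is split into $\binom{\Lambda}{t}$ subpackets indexed by the $t$-subsets of $[\Lambda]$. State $\lambda$ holds the subpackets whose index contains $\lambda$. An association $\mathbf G$ gives one state to each user.

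***Delivery phase:*** The active users request distinct files. Let $\mathbf V=[v_1,\dots,v_\Lambda]$ count the active users in each state, and let $l_1\ge\dots\ge l_\Lambda$ be its sorted entries. The delivery time [3], [4] is

$$T(\mathbf V)=\sum_{\lambda=1}^{\Lambda-t}l_\lambda\frac{\binom{\Lambda-\lambda}{t}}{\binom{\Lambda}{t}}.$$

### C. Metrics of interest

The activity matrix $\mathbf D\in\{0,1\}^{S\times K}$ has $d_{s,k}=1$ when user $k$ is active in slot $s$. Slot $s$ has $d_s=\sum_k d_{s,k}$ requests and load vector $\mathbf V_s$.

**Problem 1.** Given $\mathbf D$, $\Lambda$ and $t$, find $\mathbf G$ minimizing $\overline T(\mathbf G)=\frac1S\sum_{s}T(\mathbf V_s)$.

The minimum is denoted by $\overline T^*$. An algorithm has *ratio* $\rho$ if its output satisfies $\overline T(\mathbf G)\le\rho\,\overline T^*$. For an integer $m\ge1$ and independent Poisson variables $P_i$ of mean $m$, define

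$$\rho_{t,m}=\frac1m E\big[\max(P_1,\dots,P_{t+1})\big],\qquad \rho_t=\rho_{t,1}.$$

The Poisson tail $\Pr[P_1\ge j]=j^{-(1+o(1))j}$ gives the classical estimate $\rho_t=(1+o(1))\ln t/\ln\ln t$ as $t\to\infty$.

### D. Our contribution

- In Section II we give two deterministic polynomial-time algorithms.
  - The first has ratio $(1+\Lambda^{-1/2})\rho_t$. The ratio is $(1+\Lambda^{-1/2})\rho_{t,m}$ if every slot has at least $m\Lambda$ requests.
  - The second has ratio $(1+o(1))\ln S/\ln\ln S$.
- In Section III we prove matching lower bounds, which are the main technical part of the work.
  - For fixed $m$ and $\varepsilon$, every sufficiently large $\Lambda$ and every $t$, ratio $(1-\varepsilon)\rho_{t,m}$ is NP-hard.
  - For fixed $\gamma$ and growing $\Lambda$, ratio $(1-\varepsilon)\ln S/\ln\ln S$ is not achievable in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
- In Section IV we evaluate $\rho_t$ for small coding gains.

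### E. Notations

We write $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$ and $x\wedge y=\min(x,y)$. A binomial variable is denoted by $\mathrm{Bin}(n,\theta)$ and an indicator by $\mathbb 1$. Symbols introduced inside an appendix are local to it.

## II. Main Results: Association Algorithms

Let $Q$ be a uniformly random $(t+1)$-subset of $[\Lambda]$, and put

$$\Phi(\mathbf V)=E_Q\Big[\max_{\lambda\in Q}v_\lambda\Big].$$

Let $\Phi_{\rm b}(d)$ be the value of $\Phi$ when $d$ requests are spread as evenly as possible. The following lemma restates the delivery time and the bound of [5, Lemma 2] in these terms.

**Lemma 1.** *We have $T(\mathbf V)=\frac{\Lambda-t}{1+t}\Phi(\mathbf V)$, and*

$$\overline T^*\ge\frac{\Lambda-t}{1+t}\cdot\frac1S\sum_s\Phi_{\rm b}(d_s).$$

*Moreover $\Phi_{\rm b}(d)\ge d/\Lambda$. For $0\le a<\Lambda$ we have $\Phi_{\rm b}(q\Lambda+a)=q+\Phi_{\rm b}(a)$ and $\Phi_{\rm b}(a)=\Pr[Q\cap[a]\neq\emptyset]$.*

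*Proof.* Rank the states by load. The state of rank $\lambda$ is the best-ranked member of $\binom{\Lambda-\lambda}{t}$ sets $Q$, and $\binom{\Lambda}{t+1}/\binom{\Lambda}{t}=\frac{\Lambda-t}{1+t}$. This gives the identity. Since $\Phi$ is symmetric and convex, moving a request from a fuller state to an emptier one does not increase it. This gives the bound. The other statements follow from the definition. ∎

### A. A ratio independent of the history length

**Algorithm 1.** Process the users in order. Give each user the state that minimizes the expected average delay when all later users receive independent uniform states.

**Theorem 1.** *Algorithm 1 runs in time polynomial in $K$ and $S$. For every activity matrix it achieves*

$$\overline T(\mathbf G)\le\big(1+\Lambda^{-1/2}\big)\rho_t\,\overline T^*.$$

*If every slot has at least $m\Lambda$ requests, then $\rho_t$ can be replaced by $\rho_{t,m}$.*

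*Proof.* See Appendix A. ∎

The limit on the file size therefore also limits the ratio.

**Corollary 1.** *If $\gamma\le1/2$ and $\binom{\Lambda}{t}\le B_{\max}$, then Algorithm 1 has ratio $O(\log\log B_{\max}/\log\log\log B_{\max})$.*

*Proof.* We have $2^t\le(\Lambda/t)^t\le\binom{\Lambda}{t}$, so $t\le\log_2B_{\max}$. ∎

### B. A ratio independent of the coding gain

When $t$ is much larger than $S$, a bound in terms of $S$ is preferable. We obtain one by recursive halving, a standard device for multicolor discrepancy [16].

**Algorithm 2.** Let $c=\lceil\ln(2S)\rceil$. Let $i\ge0$ be the largest integer with $\Lambda/2^i\ge c$, or $i=0$ if there is none.

1. Halve the set of users recursively $i$ times.
2. Give each of the $2^i$ groups its own $\lfloor\Lambda/2^i\rfloor$ states, and distribute its users among them.

Both steps greedily minimize exponential potentials, which are specified in Appendix B.

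**Theorem 2.** *Algorithm 2 runs in polynomial time. For every activity matrix with $S\ge3$ it achieves*

$$\overline T(\mathbf G)\le(1+o(1))\frac{\ln S}{\ln\ln S}\,\overline T^*,$$

*where the $o(1)$ term depends only on $S$ and vanishes as $S\to\infty$.*

*Proof.* See Appendix B. ∎

## III. Main Results: Limits of Efficient Association

### A. Matching lower bounds

The next theorem shows that Theorem 1 is asymptotically optimal. This holds even on histories that admit a perfectly balanced association.

**Theorem 3.** *For every $\varepsilon>0$ and integer $m\ge1$ there is $\Lambda_0$ with the following property. Fix any $\Lambda\ge\Lambda_0$ and $t\in[\Lambda-1]$. There is a polynomial-time map from 3CNF formulas to activity matrices with exactly $m\Lambda$ requests per slot, such that:*

- *if the formula is satisfiable, some association gives every state load $m$ in every slot, so that $\overline T^*=m\frac{\Lambda-t}{1+t}$;*
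- *otherwise, $\overline T^*>(1-\varepsilon)\rho_{t,m}\cdot m\frac{\Lambda-t}{1+t}$.*

*In particular, achieving ratio $(1-\varepsilon)\rho_{t,m}$ on such matrices is NP-hard.*

*Proof.* See Appendix E. ∎

**Corollary 2.** *Assume $\mathrm P\neq\mathrm{NP}$. The infimum of the polynomial-time ratios for Problem 1 with parameters $(\Lambda,t)$ is $(1+o(1))\rho_t$ as $\Lambda\to\infty$, uniformly in $t\in[\Lambda-1]$.*

*Proof.* Combine Theorems 1 and 3 with $m=1$. ∎

The leading constant in Theorem 2 is also optimal.

**Theorem 4.** *Fix a rational $\gamma\in(0,1)$ and $\varepsilon>0$, and let $\Lambda$ be part of the input. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves ratio $(1-\varepsilon)\ln S/\ln\ln S$ on all instances with $t=\Lambda\gamma$ and sufficiently large $S$. This holds even for bounded-error randomized algorithms, and even if every slot has exactly $\Lambda$ requests.*

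*Proof.* See Appendix E. ∎

### B. Construction of the hard histories

A *projection game* consists of a bipartite multigraph, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling $\sigma$ gives each left vertex a label in $\Sigma$ and each right vertex a label in $\Sigma'$. It satisfies $e=(a,u)$ if $\pi_e(\sigma(a))=\sigma(u)$. The *value* of the game is the largest fraction of edges satisfied by a labeling.

**Definition 1.** A game is *even* if parallel edges carry the same map and $|\pi_e^{-1}(y)|$ depends only on $y$ and the right endpoint of $e$. It is *resolvable* if there are $|\Sigma|$ labelings, each satisfying all edges, that together give every left vertex each label exactly once.

**Lemma 2.** *There are a constant $h_0$ and a polynomial-time algorithm with the following property. Given a 3CNF formula of size $n$ and an integer $h\in[h_0,\log_2n]$, it outputs an even game with $|\Sigma|,|\Sigma'|\le2^h$ and with right degrees bounded by a function of $h$. The game is resolvable if the formula is satisfiable, and has value at most $h^{-28}$ otherwise.*

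*Proof.* See Appendix C. ∎

Given $\Lambda$, $m$ and an even game, put $\ell=\lfloor\Lambda/|\Sigma|\rfloor$. Create a user $(a,\alpha,c)$ for each left vertex $a$, label $\alpha\in\Sigma$ and index $c\in[m\ell]$. Add $m(\Lambda-\ell|\Sigma|)$ *permanent* users, who are always active. A *random slot* is drawn as follows.

1. Let $u$ be the right endpoint of a uniform edge.
2. Independently for each $(y,c)\in\Sigma'\times[m\ell]$, draw a uniform edge $e=(a,u)$ at $u$, and activate the *block* $\{(a,\alpha,c):\pi_e(\alpha)=y\}$.

By evenness the blocks are disjoint, and for each $c$ their sizes sum to $|\Sigma|$. Hence exactly $m\Lambda$ users are active.

**Lemma 3.** *Fix $m$, let $h=\lceil\sqrt{\ln\Lambda}\rceil$, and take an even game with $|\Sigma|\le2^h$.*

*(i) If the game is resolvable, some association gives every state load $m$ in every slot.*

*(ii) If its value is at most $h^{-28}$, then for every association and every $t\in[\Lambda-1]$, a random slot satisfies $\Phi(\mathbf V)\ge(1-o(1))m\rho_{t,m}$ with probability $1-o(1)$. The $o(1)$ terms depend only on $\Lambda$ and $m$, and vanish as $\Lambda\to\infty$.*

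*Proof.* See Appendix D. ∎

## IV. Numerical Values

Let $F$ be the distribution function of a Poisson variable of mean one. Then $\rho_t=\sum_{j\ge0}(1-F(j)^{t+1})$, which gives the following rounded values.

| $t$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $\rho_t$ | 1.52 | 1.84 | 2.06 | 2.37 | 2.80 |

For example, $\Lambda=100$ and $t=3$ require $161{,}700$ subpackets per file. Theorem 1 then guarantees a ratio below $2.28$, for any number of users and any history.

## V. Conclusions

Assuming $\mathrm P\ne\mathrm{NP}$, the best polynomial-time ratio for data-driven association with many cache states is asymptotically $\rho_t$. It is bounded when the coding gain is bounded. At a fixed normalized cache size, the best ratio in terms of the history length is $(1+o(1))\ln S/\ln\ln S$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The lower bounds concern worst-case histories and the placement of Section I-B. They need $\Lambda$ to be large, and we have not tried to make $\Lambda_0$ small. The exact threshold for a given small $\Lambda$ is not determined here.

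## Appendix

### A. Proof of Theorem 1

Let $\Phi_{\rm r}(d)$ be the expectation of $\Phi$ when $d$ requests go to independent uniform states. This function is nondecreasing and subadditive. Also $\Phi_{\rm r}(d)/d$ is nonincreasing. Indeed, if we keep a uniform $d$-subset of $d'$ requests, the fullest state of $Q$ keeps on average a fraction $d/d'$ of its load.

*Comparison with the balanced vector.* We claim that

$$\Phi_{\rm r}(a)\le\Phi_{\rm b}(a)\,\Phi_{\rm r}(\Lambda),\qquad 0\le a<\Lambda.\tag{1}$$

Place $\Lambda$ requests, fix $Q$, and let $x$ be the largest load in $Q$. Split the requests in $Q$ into $x$ layers, each with at most one request per state. Now keep a uniform $a$-subset of the $\Lambda$ requests. The new largest load in $Q$ is at most the number of layers that keep a request. A layer has at most $t+1$ requests, so it keeps one with probability at most $\Phi_{\rm b}(a)$. Averaging proves (1).

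Subadditivity, (1) and Lemma 1 give

$$\Phi_{\rm r}(d)\le\Phi_{\rm r}(\Lambda)\,\Phi_{\rm b}(d)\quad\text{for all }d.$$

For $d\ge m\Lambda$ we also have

$$\Phi_{\rm r}(d)\le\frac{d}{m\Lambda}\Phi_{\rm r}(m\Lambda)\le\frac{\Phi_{\rm r}(m\Lambda)}{m}\,\Phi_{\rm b}(d).$$

*Comparison with Poisson loads.* If the number $N$ of requests is Poisson with mean $m\Lambda$, the loads are independent Poisson variables of mean $m$. Since $E(m\Lambda-N)^+\le\frac12\sqrt{m\Lambda}$,

$$m\rho_{t,m}=E\,\Phi_{\rm r}(N)\ge\Phi_{\rm r}(m\Lambda)\,E\Big[1\wedge\frac{N}{m\Lambda}\Big]\ge\Phi_{\rm r}(m\Lambda)\Big(1-\frac1{2\sqrt\Lambda}\Big).$$

Thus $\Phi_{\rm r}(m\Lambda)/m\le(1+\Lambda^{-1/2})\rho_{t,m}$. By Lemma 1, a uniformly random association meets both bounds in expectation. Algorithm 1 never increases the conditional expectation, so its output meets them too.

*Running time.* Suppose a slot has current loads $v_\lambda$ and $n$ unassigned active users. The probability that the final largest load in $Q$ is at most $j$ equals $n!/\big(\Lambda^n\binom{\Lambda}{t+1}\big)$ times the coefficient of $x^nz^{t+1}$ in

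$$\prod_{\lambda=1}^{\Lambda}\Big(\sum_{i=0}^{n}\frac{x^i}{i!}+z\sum_{i=0}^{j-v_\lambda}\frac{x^i}{i!}\Big).$$

These coefficients, for $j\le K$, give the conditional expectations exactly in polynomial time. ∎

### B. Proof of Theorem 2

Give user $k$ the weight $x_{s,k}=d_{s,k}/\max(1,d_s/\Lambda)\in[0,1]$ in slot $s$. Each slot has total weight at most $\Lambda$.

*Halving.* Consider a group with weight at most $W$ in every slot, and put $\eta=\sqrt{2c/W}$. Under independent uniform signs $\xi_k$, the potential $\sum_s2\cosh(\eta\sum_k\xi_kx_{s,k})$ has mean at most $2Se^{\eta^2W/2}$. Choose the signs one at a time to minimize its conditional expectation. Then $|\sum_k\xi_kx_{s,k}|\le\sqrt{2cW}$ for all $s$. Each half therefore has weight at most

$$W/2+\sqrt{cW/2}\le\big(\sqrt{W/2}+\sqrt c/2\big)^2.$$

After $i$ rounds every group has weight at most $(\sqrt{\Lambda/2^i}+2\sqrt c)^2$. Put $L=\lfloor\Lambda/2^i\rfloor<2c$. If $i\ge1$, then $L\ge c$ and the weight is at most $12c\le12L$. If $i=0$, it is at most $\Lambda=L$.

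*Inside a group.* Let $z=\ln S/\ln\ln S$, and let $w_{s,\lambda}$ be the weight of state $\lambda$ in slot $s$. We have $z^x\le1+(z-1)x$ on $[0,1]$. So under uniform assignment to the $L$ states, the potential $\sum_{s,\lambda}z^{w_{s,\lambda}}$ has mean at most $SLe^{12z}$. Minimizing its conditional expectation gives

$$w_{s,\lambda}\le W^*:=\frac{\ln(2cS)+12z}{\ln z}=(1+o(1))\frac{\ln S}{\ln\ln S}.$$

Polynomially many bits of precision suffice for both potentials.

If $d_s\ge\Lambda$, then $\Phi(\mathbf V_s)\le W^*d_s/\Lambda\le W^*\Phi_{\rm b}(d_s)$. If $d_s<\Lambda$, at most $d_s$ states are occupied and each has load at most $W^*$, so again $\Phi(\mathbf V_s)\le W^*\Phi_{\rm b}(d_s)$. Lemma 1 completes the proof. ∎

### C. Proof of Lemma 2

Here "poly" denotes a quantity bounded by a fixed polynomial in $1/\epsilon$. We use three published results.

**(F1)** (Moshkovitz and Raz [17]; see also [9, Theorem 2.8].) There is $c_0>0$ such that, for $(\log n)^{-c_0}\le\epsilon\le1/2$, a 3CNF formula of size $n$ can be mapped in polynomial time to a biregular projection game with degrees poly and alphabets of size $2^{\rm poly}$. The value is $1$ if the formula is satisfiable, and at most $\epsilon$ otherwise.

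**(F2)** (Assignment testers [18], [19], with constraints written as clauses.) There are $\kappa_0>0$ and a polynomial-time map from satisfiable circuits with $k$ inputs to 3CNF formulas in these inputs and auxiliary variables. Every accepted input extends to a satisfying assignment. Every extension of a rejected input violates at least a fraction $\kappa_0/k$ of the clauses.

**(F3)** (Dinur and Steurer [20, Corollary 1.3].) If a projection game has value at most $\delta$, its $k$-fold parallel repetition has value at most $(4\delta)^{k/4}$.

We transform the game of (F1), called the *outer game*, into an even game. The new game is resolvable if the outer value is $1$, and has value at most $\sqrt{2\epsilon}$ if the outer value is at most $\epsilon$. The color symmetry is that of [15]. The exchange of left and right vertices follows Dinur and Harsha [21]. The symmetry argument in Step 3 is adapted from Impagliazzo, Kabanets and Wigderson [22].

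**Step 1: a graph.** Let $D$ be the right degree of the outer game, with neighbors counted with multiplicity. Encode the label of each right vertex by poly Boolean variables. For a left vertex $a$, let $C_a$ be a circuit on the variables of its neighbors, which accepts when they encode labels such that some label of $a$ satisfies all edges at $a$. Built from its truth table, $C_a$ has size $2^{\rm poly}$. Apply (F2) with fresh auxiliary variables to obtain a formula $\psi_a$.

Apply the textbook reduction from 3SAT to 3-coloring to $\bigwedge_a\psi_a$. The resulting graph $H$ has a triangle $\{\mathsf T,\mathsf F,\mathsf O\}$, a triangle $\{x,\bar x,\mathsf O\}$ for each variable $x$, and a constant-size gadget for each clause. It is 3-colorable if the outer value is $1$.

Any 3-coloring $\chi$, proper or not, *spells* the assignment in which $x$ is true exactly when $\chi(x)=\chi(\mathsf T)$. Attach to each clause the $O(1)$ edges of its gadget, of its variables' triangles and of the first triangle. If the spelled assignment violates the clause, one of these edges is monochromatic. The *terminals* of a right vertex $u$ are $\mathsf T$ and the variables encoding its label.

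For each $a$, form two lists of edges:

- the edges attached to the clauses of $\psi_a$, with repetitions;
- the edges $\{x,\mathsf O\}$, where $x$ is a terminal of a neighbor of $a$.

Extend all lists cyclically to a common length $N/2=2^{\rm poly}$. Let $\mu_a$ be the law of a uniform entry among the $N$ entries belonging to $a$. There is $\kappa=1/{\rm poly}$ such that:

- **(P1)** $\mu_a(\{x,\mathsf O\})\ge\kappa$ for every terminal $x$ of a neighbor of $a$.
- **(P2)** If the monochromatic edges of $\chi$ have $\mu_a$-mass below $\kappa$, then $C_a$ accepts the assignment spelled by $\chi$.

Let $\mu_u$ be the average of $\mu_a$ over the neighbors $a$ of $u$. Then $\mu_a\le D\mu_u$ for each such $a$.

**Step 2: the new game.** Let $q\ge4D$ be an integer of size poly, to be fixed in Step 5. Put $r=q^4$ and $\beta=q^{-3}$. An edge of the new game is drawn as follows.

1. Draw a uniform outer edge $(a,u)$ and put $\phi=\mu_a/\mu_u$.
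2. Draw independent edges $e_1,\dots,e_r$ of $H$ from $\mu_u$.
3. Independently for each $j$, with probability $\beta\phi(e_j)$ let $z_j$ be a uniform endpoint of $e_j$. Otherwise leave $z_j$ blank.

The left vertex is $(u,e_1,\dots,e_r)$ and the right vertex is $w=(a,z_1,\dots,z_r)$. Let $I$ be the set of non-blank coordinates. A left label gives, for each $j$, a proper 3-coloring of the two endpoints of $e_j$. There are $6^r$ such labels. The projection records the color of $z_j$ for $j\in I$, and a fixed color for $j\notin I$.

Given $(a,u)$, the $z_j$ are independent. Each is blank with probability $1-\beta$, and is otherwise a uniform endpoint of an edge drawn from $\mu_a$. Thus *the law $\nu_a$ of $w$ given $(a,u)$ does not depend on $u$.*

The game is even. Its maps are determined by the endpoints, and each value consistent with the blanks has $2^{|I|}6^{r-|I|}$ preimages.

Suppose $\chi$ is a proper coloring of $H$. For any permutations $\tau_1,\dots,\tau_r$ of the three colors, answer coordinate $j$ according to $\tau_j\circ\chi$. These $6^r$ labelings satisfy all edges and give each left vertex each label once. So the game is resolvable.

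To obtain an unweighted multigraph, generate each coordinate from four uniform choices: one of the $D$ outer edges at $u$, one of the $N$ entries of its left endpoint, a number in $[q^3]$, and an endpoint of the entry. Reveal the endpoint when the outer edge is the one drawn initially and the number is at most $D$. This gives the same law, using $(2DNq^3)^r=2^{\rm poly}$ edges per outer edge. The right degrees are also at most $2^{\rm poly}$.

**Step 3: decoding colorings.** Now suppose that the outer value is at most $\epsilon$. Fix a labeling of the new game that satisfies a fraction $\delta$ of the edges. Let $A_j$ be the coloring of $e_j$ in the left label. Let $\mathcal W$ be the event that the two labels agree on $I$, so that $\Pr[\mathcal W]\ge\delta$.

Let $w^{-j}$ be $w$ with coordinate $j$ made blank. Let $\mathcal W_j$ be the event that the left label agrees with the label of $w^{-j}$ on $I\setminus\{j\}$. For $j\in I$, define $\chi_{w^{-j},j}(z_j)$ to be a color $c$ maximizing

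$$\Pr[\mathcal W_j,\ A_j(z_j)=c\mid w].\tag{2}$$

This is well defined, because $(w^{-j},j,z_j)$ determines $w$. Fill in all unspecified values arbitrarily. We obtain a coloring $\chi_{w,j}$ of $H$ for every $w$ and every blank coordinate $j$ of $w$.

Condition on $w$. For $j\in I$, let $p_1\ge p_2\ge p_3$ be the three probabilities in (2), and put $\eta_j=p_2+p_3$. Two independent copies of $(A_i(z_i))_{i\in I}$ differ in coordinate $j$ and nowhere else with probability at least $2p_1\eta_j\ge\eta_j^2$. These events are disjoint for different $j$. Hence $\sum_j\eta_j^2\le1$ and $\sum_j\eta_j\le\sqrt{|I|}$. Averaging over $w$,

$$\sum_j\Pr\big[j\in I,\ \mathcal W_j,\ A_j(z_j)\ne\chi_{w^{-j},j}(z_j)\big]\le\sqrt{\beta r}.\tag{3}$$

Define

$$\Delta=\sum_{j\notin I}\phi(e_j)\,\mathbb 1\{A_j\ne\chi_{w,j}\text{ on }e_j\}.$$

The $j$-th term of $\mathbb 1_{\mathcal W}\Delta$ is at most $\phi(e_j)\mathbb 1_{\mathcal W_j}\mathbb 1\{A_j\ne\chi_{w^{-j},j}\text{ on }e_j\}$. This quantity is determined by the left vertex and $w^{-j}$. Given these, each endpoint of $e_j$ is revealed with probability $\beta\phi(e_j)/2$. Therefore (3) gives

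$$E[\mathbb 1_{\mathcal W}\Delta]\le\frac2\beta\sqrt{\beta r}=\frac{2r}{\sqrt q}.\tag{4}$$

**Step 4: two right vertices.** Given the left vertex, draw two right vertices $w,w'$ independently. Primes denote the objects belonging to $w'$. The event $\mathcal E=\mathcal W\cap\mathcal W'$ has probability at least $\delta^2$, by the Cauchy–Schwarz inequality.

Call $j$ *free* if it is blank in both $w$ and $w'$. For a free $j$, write $\chi=\chi_{w,j}$ and $\chi'=\chi_{w',j}$. Call a free $j$ *good* if all of the following hold, and *bad* otherwise:

- the monochromatic edges of $\chi$ have $\mu_a$-mass below $\kappa$;
- the monochromatic edges of $\chi'$ have $\mu_{a'}$-mass below $\kappa$;
- $\chi$ and $\chi'$ agree on the terminals of $u$.

These notions depend only on $(u,w,w',j)$. For a free $j$, put

$$\begin{aligned}\xi_j={}&\phi(e_j)\mathbb 1\{\chi\text{ is constant on }e_j\}+\phi'(e_j)\mathbb 1\{\chi'\text{ is constant on }e_j\}\\&+\big(\phi(e_j)\wedge\phi'(e_j)\big)\mathbb 1\{\chi\ne\chi'\text{ on }e_j\}.\end{aligned}$$

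Then $0\le\xi_j\le3D$. Since $A_j$ is proper, it differs from any coloring that is constant on $e_j$. If $\chi$ and $\chi'$ differ on $e_j$, then $A_j$ differs from one of them. Hence $\sum_j\xi_j\le2(\Delta+\Delta')$.

Condition on $(u,w,w')$. The $e_j$ remain independent. A free $e_j$ equals $e$ with probability at least $\mu_u(e)(1-\beta D)^2\ge\mu_u(e)/2$. So the conditional mean of $\xi_j$ is at least $\kappa/2$ for every bad $j$; when the third condition fails, this uses (P1). The conditional standard deviation of $\sum_j\xi_j$ is at most $3D\sqrt r$. With (4), we obtain

$$\frac\kappa2\,E\big[\mathbb 1_{\mathcal E}\cdot\#\{\text{bad }j\}\big]\le E\Big[\mathbb 1_{\mathcal E}\sum_j\xi_j\Big]+3D\sqrt r\le\frac{8r}{\sqrt q}+\frac{3Dr}{q^2}.$$

On average at most $2\beta r$ coordinates are not free. So for a uniform $j\in[r]$,

$$\Pr[j\text{ is good}]\ge\delta^2-\frac2{q^3}-\frac2\kappa\Big(\frac8{\sqrt q}+\frac{3D}{q^2}\Big).\tag{5}$$

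**Step 5: back to the outer game.** Given $(u,a,a')$, compare the law of $(z_j,z'_j)$ with the product of its marginals. The outcomes with no blank have mass at most $\beta^2D$ under the first law, and mass $\beta^2$ under the second. The marginals agree, so the $\ell_1$-difference on each of the other three blank patterns is at most the difference on these outcomes. The total variation distance is therefore at most $4D\beta^2$. Summing over the coordinates, the law of $(w,w')$ is within $4D/q^2$ of $\nu_a\times\nu_{a'}$.

Label the outer game at random as follows, using a common uniform $j\in[r]$.

- Each left vertex $a$ draws $w\sim\nu_a$. If $C_a$ accepts the assignment spelled by $\chi_{w,j}$, then $a$ takes a label witnessing this.
- Each right vertex $u$ draws a uniform neighbor $a'$ and a fresh $w'\sim\nu_{a'}$. It takes the label that $\chi_{w',j}$ spells for $u$.

Undefined labels are arbitrary. By (P2), the edge $(a,u)$ is satisfied whenever $j$ is good for $(u,w,w')$. Hence the probability in (5) is at most $\epsilon+4D/q^2$. A sufficiently large $q={\rm poly}$ now gives $\delta^2\le2\epsilon$.

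**Step 6: parameters.** Take $1/\epsilon=\lfloor h^{c_1}\rfloor$ for an absolute constant $c_1>0$. If $c_1$ is small and $h_0$ is large, then (F1) applies and every quantity $2^{\rm poly}$ above is at most $2^{\sqrt h}\le n$.

By (F3), an absolute constant number $k$ of repetitions lowers the value from $\sqrt{2\epsilon}$ to $h^{-28}$. Repetition preserves evenness and resolvability. The alphabets and right degrees are at most $2^{k\sqrt h}\le2^h$, and the running time is polynomial in $n$. ∎

### D. Proof of Lemma 3

*Part (i).* Let $\sigma_1,\dots,\sigma_{|\Sigma|}$ be the labelings of Definition 1. Give user $(a,\sigma_i(a),c)$ the state $(i,\,c\bmod\ell)$. For fixed $i$ and $c$, block $(y,c)$ contains one such user if $y=\sigma_i(u)$, and none otherwise. So each of these $\ell|\Sigma|$ states has load $m$. Give each remaining state $m$ permanent users.

*Part (ii).* Fix an association and discard the permanent users, which can only lower $\Phi$. Put

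$$J=\Big\lfloor\frac{\ln\Lambda}{\ln\ln\Lambda}\Big\rfloor,\qquad\theta=J^{-3},\qquad Z_j=\sum_\lambda(v_\lambda-j)^+\quad(0\le j<J).$$

For large $\Lambda$ we have $J\le h^2$, $h=o(J)$ and $J!\le J^J\le\Lambda e^{-J}$. In particular, the value of the game is at most $J^{-14}$. Let $P$ be Poisson with mean $m$. We show that each $Z_j$ is, with high probability, at least about what Poisson loads would give.

**Step 1: few states favor any one block.** Let $X_{\lambda,y,c}$ be the number of users of block $(y,c)$ that have state $\lambda$. Put

$$q_\lambda(u)=\max_{y,c}\Pr[X_{\lambda,y,c}>0\mid u].$$

Let $A_\lambda(a)$ be the set of pairs $(\alpha,c)$ such that user $(a,\alpha,c)$ has state $\lambda$.

For a fixed $\lambda$, label each $u$ with a maximizing $y$. Label each $a$ with the first component of a uniform element of $A_\lambda(a)$, or arbitrarily if this set is empty. For a uniform edge $(a,u)$, the bound on the value gives

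$$J^{-7}\Big(E\,q_\lambda(u)-\Pr\big[|A_\lambda(a)|>J^7\big]\Big)\le J^{-14}.$$

We have $\sum_\lambda|A_\lambda(a)|\le m\Lambda$. Averaging over $\lambda$ and using Markov's inequality gives $E_{u,\lambda}\,q_\lambda(u)\le(m+1)J^{-7}$.

Call $\lambda$ *spread* if $q_\lambda(u)\le\theta$. By Markov's inequality again, with probability at least $1-(m+1)/J$ over $u$, all but $\Lambda J^{-3}$ states are spread. From now on condition on such a $u$. The blocks are then independent.

**Step 2: the mean of $Z_j$.** Let $f_j(n)=E(\mathrm{Bin}(n,\theta)-j)^+$, interpolated linearly between integers. Its increments are $\theta\Pr[\mathrm{Bin}(n,\theta)\ge j]$. So $f_j$ is nondecreasing and convex, and $f_j(x)\le\theta x$. Write $\mu_\lambda=E\,v_\lambda$.

Suppose $\lambda$ is spread. Each $X_{\lambda,y,c}$ is then distributed as $\zeta N_{y,c}$, where $\zeta$ is Bernoulli with mean $\theta$ and $N_{y,c}$ is an independent nonnegative integer variable. For fixed $n$, the variable $n\zeta$ has the same mean as $\mathrm{Bin}(n,\theta)$ and is supported on the endpoints of $[0,n]$. Replacing it by $\mathrm{Bin}(n,\theta)$ therefore cannot increase the expectation of a convex function. Making this replacement block by block, and then using Jensen's inequality,

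$$E(v_\lambda-j)^+\ge E\,f_j\Big(\sum_{y,c}N_{y,c}\Big)\ge f_j(\mu_\lambda/\theta).$$

If $\lambda$ is not spread, we use instead

$$E(v_\lambda-j)^+\ge(\mu_\lambda-J)^+\ge f_j\big((\mu_\lambda-J)^+/\theta\big).$$

The average of the $\mu_\lambda$ is $m\ell|\Sigma|/\Lambda\ge m-J^{-2}$. Subtracting $J$ at the states that are not spread lowers this average by at most $J^{-2}$. By convexity, $E\,Z_j\ge\Lambda f_j(n_0)$, where $n_0=mJ^3-2J$.

For $i\le J$ and $2J\ge m$,

$$\Pr[\mathrm{Bin}(n_0,\theta)=i]\ge\frac{(m-3J^{-2})^i}{i!}(1-\theta)^{n_0}\ge\Big(1-\frac3J\Big)\Pr[P=i].$$

Also $\Pr[P\ge J]=(1+o(1))\Pr[P=J]$, and $\Pr[P=J]\ge e^{J-m}/\Lambda$. Hence, uniformly in $0\le j<J$,

$$E\,Z_j\ge(1-o(1))\,\Lambda\,E\big((P\wedge J)-j\big)^+\ge\tfrac12e^{J-m}.\tag{6}$$

**Step 3: concentration.** We use the Efron–Stein inequality [23, Section 3.1]. If $Z$ is a function of independent variables, and $Z^{(b)}$ is any function of all of them except the $b$-th, then $\operatorname{Var}Z\le\sum_bE(Z-Z^{(b)})^2$.

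Let $Z_j^{(b)}$ be $Z_j$ computed without block $b$. The difference $Z_j-Z_j^{(b)}$ is nonnegative. It is at most the number of users of block $b$ in states of load above $j$, and so at most $2^h$. The sum of these differences is at most $\sum_{\lambda:v_\lambda>j}v_\lambda\le(j+1)Z_j$. Thus

$$\operatorname{Var}Z_j\le2^hJ\,E\,Z_j.$$

By Chebyshev's inequality and (6), we have $Z_j\ge(1-1/J)E\,Z_j$ for all $j<J$, except with probability at most $2^{h+1}J^4e^{m-J}=o(1)$.

**Step 4: from $Z_j$ to the delay.** Fix a slot in which these inequalities hold. Let $W$ be the load of a uniform state, so that $E(W-j)^+=Z_j/\Lambda$. There is $\eta=o(1)$ such that

$$E(W-j)^+\ge E(Y-j)^+\quad\text{for all integers }j\ge0,$$

where $Y$ is $P\wedge J$ multiplied by an independent Bernoulli variable of mean $1-\eta$.

Every nondecreasing convex function on the nonnegative integers is a constant plus a nonnegative combination of the functions $(x-j)^+$. The maximum is nondecreasing and convex in each argument, so we may replace independent copies of $W$ by copies of $Y$ one at a time. Moreover, $t+1$ states drawn with replacement can be completed to a uniform $(t+1)$-subset. With $P^*=\max(P_1,\dots,P_{t+1})$, this gives

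$$\Phi(\mathbf V)\ge E\max_{i\le t+1}W_i\ge E\max_{i\le t+1}Y_i\ge(1-\eta)\,E[P^*\wedge J].$$

It remains to remove the truncation. Fix $\omega>0$ and put $J'=\lceil(1+\omega)J\rceil$. Since $\ln(J'!)=(1+\omega+o(1))\ln\Lambda$,

$$E(P^*-J')^+\le\Lambda\,m\Pr[P\ge J']\le\frac{\Lambda\,m^{J'+1}}{J'!}=o(1).$$

Therefore

$$E[P^*\wedge J]\ge\frac J{J'}E[P^*\wedge J']\ge\frac J{J'}\big(m\rho_{t,m}-o(1)\big),$$

uniformly in $t<\Lambda$. Since $\rho_{t,m}\ge1$ and $\omega$ is arbitrary, part (ii) follows. ∎

### E. Proofs of Theorems 3 and 4

In both proofs we apply Lemma 2 with $h=\lceil\sqrt{\ln\Lambda}\rceil$, and use the users and random slots of Section III-B. By padding, we may assume that the formula size $n$ is large. If the formula is satisfiable, Lemma 3(i) gives a perfectly balanced association for any list of these slots, and it is optimal by Lemma 1.

*Theorem 3.* Here $\Lambda$ and $m$ are fixed. So the number $b=m\ell|\Sigma'|$ of blocks and the largest right degree $D$ are bounded by constants.

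Let the game have $n_E$ edges. A choice of $u$ and of the $b$ edges at $u$ has probability $\deg(u)^{1-b}/n_E$. List the corresponding slot $(D!)^b\deg(u)^{1-b}$ times. This deterministically produces $S=(D!)^bn_E$ slots, and a uniform slot from the list has exactly the law of the random slot.

If the formula is unsatisfiable, Lemmas 1 and 3(ii) give, for every $\mathbf G$,

$$\overline T(\mathbf G)\ge(1-o(1))\,\rho_{t,m}\cdot m\frac{\Lambda-t}{1+t}.$$

Choose $\Lambda_0$ so that $h\ge h_0$ and the $o(1)$ term is below $\varepsilon$ for all $\Lambda\ge\Lambda_0$. ∎

*Theorem 4.* Take $m=1$. The game has at most $n^{c}$ left vertices, where $c$ is an absolute constant. Let $\Lambda$ be $n^C$ times the denominator of $\gamma$, for a large integer constant $C$. Then $h_0\le h\le\log_2n$ for large $n$, and $\Lambda\le K\le(n^c+1)\Lambda$. Draw $S=\lceil K\ln^3\Lambda\rceil$ independent random slots.

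Suppose the formula is unsatisfiable, and fix an association. By Hoeffding's inequality, the fraction of slots satisfying the bound of Lemma 3(ii) falls more than $1/\ln\Lambda$ below its mean with probability at most

$$\exp(-2S/\ln^2\Lambda)\le\Lambda^{-2K}.$$

There are $\Lambda^K$ associations. So with probability at least $1-\Lambda^{-K}$,

$$\overline T^*\ge(1-o(1))\,\rho_t\,\frac{\Lambda-t}{1+t}.$$

Now $t=\Lambda\gamma$ and $\ln\Lambda\le\ln S\le(1+c/C+o(1))\ln\Lambda$. For $C$ large in terms of $\varepsilon$, the factor $(1-o(1))\rho_t$ therefore exceeds $(1-\varepsilon)\ln S/\ln\ln S$ for all large $n$.

In the satisfiable case, $\overline T^*=\frac{\Lambda-t}{1+t}$. The delay of a given association is computable in polynomial time. An algorithm with the stated ratio would thus decide 3SAT with bounded error in polynomial time. ∎
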